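# RED on the Clock: The Exact Price of Constant Subtasks in Risk-Aware Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Average-Reward MDPs, CVaR, Time-Varying Subtasks, Hardness of Approximation

## Contributions

1. For every subtask function, we determine the worst-case loss from holding the subtask constant. Under a standard complexity assumption, we show that no efficient algorithm has a better guarantee. For long-run CVaR at level $\tau$, the threshold is exactly $1-\tau$.

   **Context:** Risk-averse long-run CVaR has been optimized over stationary policies (Xia et al., 2023a; Rojas and Lee, 2025; Wang et al., 2026). For the risk-seeking tail, this restriction loses nothing in aperiodic unichain MDPs (Xia et al., 2023b). We know of no earlier approximation threshold for the risk-averse problem over all policies.

2. We show that it is undecidable whether a constant subtask is exactly optimal for CVaR, even for one fixed, nearly uniform transition kernel.

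   **Context:** Chatterjee et al. (2024) proved undecidability for ergodic MDPs whose state is hidden. Our agent observes the state.

## Abstract

Reward-Extended Differential (RED) reinforcement learning approaches the long-run conditional value-at-risk (CVaR) by treating the value-at-risk as a *subtask*, a constant learned alongside the policy. Since the criterion is a time average of per-step risks, the best subtask may in fact vary with time. We determine what a constant subtask loses and what it costs to recover the loss. For rewards in $[0,1]$ and tail level $\tau$, the loss is at most $1-\tau$. No polynomial-time algorithm guarantees a smaller constant unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, even with two actions, binary rewards, and positive transition probabilities. Every fixed positive loss is achievable in time exponential in a mixing parameter, and this is essentially optimal under the Exponential Time Hypothesis. An explicit threshold of the same kind holds for every subtask function. Finally, exact optimality of a constant value-at-risk is undecidable.

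## 1 Introduction

Risk-aware control of a Markov decision process (MDP) often requires an enlarged state-space. Rojas and Lee (2025) proposed RED reinforcement learning to avoid this in the average-reward setting. RED replaces the reward $R$ by an extended reward $f(R,z)$, where the subtask $z$ is independent of states and actions. Its main application is the long-run average of the per-step CVaR, with the value-at-risk (VaR) as the subtask.

A quantity that is independent of states and actions can still depend on time. We therefore ask: *should a subtask be constant, and how much can an efficient algorithm gain by letting it vary?*

A time-varying subtask can be much better, because it lets the agent concentrate its bad rewards at predictable times. The largest possible gain is an explicit constant $\Delta_f$. Our main result is that, in the worst case, no fixed part of this gain can be recovered efficiently. It is hard to distinguish MDPs in which the reward can be made almost deterministic at almost every step from MDPs in which every policy has almost the same reward distribution at almost every step.

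Sections 2 and 3 cover earlier work and definitions. Section 4 introduces time-varying subtasks through a two-state example. Section 5 gives the general results, Section 6 treats CVaR, and Section 7 discusses limitations. The two longer proofs are in the appendices.

## 2 Related Work

**Long-Run Risk in MDPs:** Xia et al. (2023a) showed that, among stationary policies in an ergodic MDP, the long-run CVaR can be optimized by solving one ordinary MDP per candidate VaR. Rojas and Lee (2025) and Wang et al. (2026) developed online methods for the stationary problem. Xia et al. (2023b) allowed all policies and proved that a stationary one is optimal for the *upper* tail of the reward. Their argument uses concavity in the reward distribution, whereas the lower-tail CVaR is convex. Cacciamani et al. (2026) studied time-inhomogeneous volatility aversion in finance. Hardness results such as that of Mannor and Tsitsiklis (2011) concern the risk of the accumulated reward.

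**Control of Distributions:** An objective that depends on each step's distribution is a form of mean-field control (Bäuerle, 2023), and is related to synchronization (Doyen et al., 2019). For unobservable MDPs, the long-run value cannot be approximated by any algorithm (Madani et al., 2003). Under ergodicity it can be approximated, but the exact problem remains undecidable (Chatterjee et al., 2024). Theorems 5.2 and 6.1 parallel that pair of results. The new difficulty is that our agent sees the state and can depart from an intended action sequence at a bounded cost per step.

**Codes and Reductions:** Our main reduction starts from Label Cover (Moshkovitz and Raz, 2010) and uses the familiar method of extracting short lists of labels (e.g., Feige, 1998). It decodes a tensor code recursively, in the manner of the sum-check protocol (Lund et al., 1992). Small-space decoding of streams was studied by Gupta and Zhang (2023), and Gupta et al. (2024) used tensor codes for it. The latter's decoder uses private randomness. Ours is deterministic, since the agent observes its memory.

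## 3 Preliminaries

### 3.1 Average-Reward MDPs and Subtasks

Let $\mathcal M=\langle\mathcal S,\mathcal A,\mathcal R,p\rangle$ be a finite MDP with a given initial state, a finite reward set $\mathcal R\subset[0,1]$, and dynamics $p(s',r\mid s,a)$. As an input, it is an explicit table of rationals of total length $|\mathcal M|$. Policies may be randomized and history-dependent. We write $\nu_t^\pi$ for the distribution of $R_{t+1}$ under $\pi$.

A *subtask function* is a continuous map $f:[0,1]\times\mathcal Z\to\mathbb R$, where $\mathcal Z$ is a nonempty compact set of subtask vectors. It defines a risk measure and a long-run objective:

$$
\rho(\nu)\doteq\max_{z\in\mathcal Z}\mathbb E_\nu f(R,z),\qquad
J(\pi)\doteq\liminf_{T\to\infty}\frac1T\sum_{t<T}\rho(\nu_t^\pi),\qquad
J^*\doteq\sup_\pi J(\pi). \tag{1}
$$

Put $B\doteq\max f-\min f$, which we assume is positive. With $\mathrm{TV}$ denoting total variation distance,

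$$
|\rho(\nu)-\rho(\nu')|\le B\,\mathrm{TV}(\nu,\nu'). \tag{2}
$$

Let $\bar r^*(z)$ be the optimal long-run average of $f(R,z)$. A stationary policy attains it, and it bounds the limit superior of the expected average under every policy (Puterman, 1994, Chapter 9). The value of the best constant subtask is

$$
J_{\rm const}\doteq\max_{z\in\mathcal Z}\bar r^*(z).
$$

This is the target of the RED CVaR algorithms. We do not use their convergence theorems.

The *mixing parameter* $H\in[1,\infty]$ is the least number such that any two next-state distributions $p(\cdot\mid s,a)$ and $p(\cdot\mid s',a')$ are within total variation distance $1-1/H$. An MDP is *positive* if every $p(s'\mid s,a)$ is positive. Positive MDPs are unichain, communicating, and aperiodic, and have $H<\infty$.

When $H<\infty$, the distributions $\nu_t^\pi$ converge for every stationary $\pi$. Exchanging the maxima over $z$ and $\pi$ then shows that $J_{\rm const}$ is the best value of $J$ among stationary policies.

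### 3.2 Conditional Value-at-Risk

For $\tau\in(0,1)$, the lower-tail $\mathrm{CVaR}_\tau$ is the mean of the lowest $\tau$-fraction of a distribution. By Rockafellar and Uryasev (2000), it equals $\rho$ for

$$
f(r,z)=z-\tfrac1\tau(z-r)^+,\qquad \mathcal Z=[0,1].
$$

Thus (1) is the criterion in Equation (9) of Rojas and Lee (2025), applied to all policies. We use two elementary facts:

$$
\mathbb E R\le\tau\,\mathrm{CVaR}_\tau(R)+1-\tau, \tag{3}
$$

$$
\mathrm{CVaR}_\tau(R)=\bigl(1-\mathbb P(R=0)/\tau\bigr)^+\quad\text{if }R\in\{0,1\}. \tag{4}
$$

## 4 A Clock-Driven Approach

The maximum over $z$ in (1) is taken separately at each step, so

$$
\sum_{t<T}\rho(\nu_t^\pi)=\max_{z_0,\dots,z_{T-1}}\ \mathbb E_\pi\sum_{t<T}f(R_{t+1},z_t). \tag{5}
$$

We call the deterministic sequence $(z_t)$ a *schedule*. Optimizing (1) means choosing a policy and a schedule together.

Consider the red-pill blue-pill dynamics of Rojas and Lee (2025), in which the chosen pill determines the next world. Let the pill lead to the wrong world with probability $\eta\in(0,1/2)$. Change the reward to $1$ for taking the red pill in the blue world and $0$ otherwise, and set $\tau=1/2$.

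Suppose a stationary policy takes the red pill with limiting probability $x$. Its limiting probability of reward $1$ is at most

$$
\min\{x,\ (1-\eta)(1-x)+\eta x\}\le\tfrac12.
$$

Hence $J_{\rm const}=0$ by (4). Now alternate the pills, ignoring the state. At every second step the reward is $1$ with probability $1-\eta$, so $J=1/2-\eta$. The corresponding VaR schedule is $0,1,0,1,\dots$.

## 5 The Price of Constant Subtasks

Let $f^*(r)\doteq\max_z f(r,z)$, which is the value of $\rho$ at a sure reward $r$.

**Definition 5.1 (Subtask gap).** The gap of $f$ is

$$
\Delta_f\doteq\sup_\nu\bigl[\mathbb E_\nu f^*(R)-\rho(\nu)\bigr],
$$

where $\nu$ ranges over finitely supported distributions on $[0,1]$.

Every linear subtask function has gap zero. The mean-variance function $f(r,z)=r-b(r-z)^2$, with $b>0$ and $\mathcal Z=[0,1]$, has gap $b/4$. For CVaR we have $f^*(r)=r$ and $\Delta_f=1-\tau$: the upper bound follows from (3), and a binary reward with $\mathbb P(R=0)=\tau$ attains it.

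### 5.1 Constant and Periodic Schedules

**Theorem 5.1.** *In every finite MDP, $J_{\rm const}\le J^*\le J_{\rm const}+\Delta_f$. For CVaR, moreover, $J^*\le\tau J_{\rm const}+1-\tau$.*

*Proof.* The lower bound follows from (5). Given $\pi$, let $\bar\nu$ be a subsequential limit of $T^{-1}\sum_{t<T}\nu_t^\pi$. Since $\rho(\nu)\le\mathbb E_\nu f^*$, we have $J(\pi)\le\mathbb E_{\bar\nu}f^*$. Also $\mathbb E_{\bar\nu}f(R,z)\le\bar r^*(z)$ for each $z$, so $\rho(\bar\nu)\le J_{\rm const}$. Apply Definition 5.1, or (3), to $\bar\nu$. ∎

**Theorem 5.2.** *Let $H<\infty$ and $\varepsilon>0$. Some deterministic Markov policy of period $P=\lceil 2BH/\varepsilon\rceil$ has $J(\pi)\ge J^*-\varepsilon$. Such a policy, and an interval of length $\varepsilon$ containing $J^*$, can be found by solving $2^{O(H)}$ MDPs of horizon $P$. The implied constant depends only on $f$ and $\varepsilon$.*

*Proof.* By uniform continuity, there is a finite $\mathcal Z'\subset\mathcal Z$ such that every $f(\cdot,z)$ is uniformly within $\varepsilon/2$ of some $f(\cdot,z')$ with $z'\in\mathcal Z'$. For each schedule in $(\mathcal Z')^P$, set $v_P=0$ and

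$$
v_t(s)=\max_a\sum_{s',r}p(s',r\mid s,a)\bigl[f(r,z_t)+v_{t+1}(s')\bigr].
$$

Write $\mathrm{sp}(v)=\max v-\min v$. Then $\mathrm{sp}(v_t)\le B+(1-1/H)\,\mathrm{sp}(v_{t+1})$, so $\mathrm{sp}(v_0)\le BH$.

Let $\hat J$ be the largest value of $\min_s v_0(s)/P$ over these schedules. Repeating a maximizing schedule and its greedy policy gives $J(\pi)\ge\hat J$. Conversely, by (5), any $P$ consecutive steps of any policy contribute at most $P\hat J+BH+P\varepsilon/2$. Hence $J^*\le\hat J+\varepsilon$. ∎

### 5.2 The Gap Is the Threshold

Theorem 5.1 places $J^*$ in an interval of length $\Delta_f$. Theorem 5.2 shortens the interval at a cost exponential in $H$. Our main theorem shows that any fixed shortening requires essentially this cost. We use the Exponential Time Hypothesis (ETH) in the form that 3SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001).

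**Theorem 5.3.** *Fix a subtask function $f$ and a distribution $\nu$ with rational probabilities and finite support $\mathcal R\subset[0,1]\cap\mathbb Q$. Fix $\varepsilon>0$ with $2\varepsilon<\mathbb E_\nu f^*-\rho(\nu)$. For positive MDPs with reward set $\mathcal R$ and $|\mathcal R|$ actions, consider the problem of distinguishing*

$$
J^*\ge\mathbb E_\nu f^*-\varepsilon\qquad\text{from}\qquad J^*\le\rho(\nu)+\varepsilon .
$$

*(a) It has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*(b) Under ETH, it has no algorithm running in time $2^{O(H^{1-c})}\,\mathrm{poly}(|\mathcal M|)$ for any $c\in(0,1)$.*

*Consequently, both lower bounds hold for computing an interval that contains $J^*$ and has any fixed length less than $\Delta_f$.*

The proof is in Appendix A. The MDP repeatedly draws a random constraint from a Label Cover instance. It then forces the agent's rewards to spell a word that encodes labels satisfying this constraint. If one labeling satisfies every constraint, the agent can spell the same word after every draw, which makes its rewards predictable. If every labeling fails most constraints, then for most draws no available word correlates with a given schedule. The reward distribution then stays close to $\nu$.

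**Remark 5.1.** Without aperiodicity, a stationary policy can use the state as a clock. Part (a) then holds even for the best *stationary* policy in MDPs that are both unichain and communicating (see the end of Appendix A).

## 6 Case Study: Long-Run CVaR

Fix a rational $\tau\in(0,1)$. Here $J_{\rm const}$ is computable in polynomial time, by solving one linear program for each $z\in\mathcal R$. Applying Theorem 5.3 to the distribution with mass $\tau$ at $x$ and mass $1-\tau$ at $1$ matches the entire curve in Theorem 5.1.

**Corollary 6.1.** *Fix a rational $x\in[0,1)$ and a sufficiently small $\varepsilon>0$. For positive MDPs with two actions and rewards in $\{x,1\}$, the lower bounds of Theorem 5.3 apply to distinguishing*

$$
J^*\ge\tau x+1-\tau-\varepsilon\qquad\text{from}\qquad J^*\le x+\varepsilon .
$$

At $\tau=0.05$, for example, it is hard to tell an optimal CVaR above $0.94$ from one below $0.01$. Taking $x=0$ also excludes every constant-factor approximation.

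The corollary applies to finding policies as well. A tabulated periodic policy in a positive MDP can be evaluated exactly in polynomial time, using the stationary distribution of its one-period transition matrix. Producing such a policy with guaranteed loss at most a constant below $1-\tau$ is therefore equally hard.

**Remark 6.1.** In a positive MDP, a stationary policy with optimal mean reward also loses at most $1-\tau$. Its mean is at least $J^*$, and its CVaR is within $1-\tau$ of its mean. So under the assumption in Theorem 5.3(a), no efficient algorithm has a better worst-case additive constant than ignoring risk.

With fast mixing, Theorem 5.2 approximates $J^*$ to any accuracy. It is nevertheless impossible to decide whether a constant VaR attains it.

**Theorem 6.1.** *Fix rationals $\tau,\gamma\in(0,1)$. There is a transition kernel with $450$ states, two actions, and all entries in $[(1-\gamma)/450,\ (1+\gamma)/450]$ for which the following problem is undecidable. Given rational probabilities $\mathbb P(R=0\mid s,a)$ for a reward in $\{0,1\}$, determine whether $J^*=J_{\rm const}$ for $\mathrm{CVaR}_\tau$, that is, whether some stationary policy is optimal.*

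The proof is in Appendix B.

## 7 Discussion, Limitations, and Future Work

A constant subtask can be far from optimal, yet its worst-case guarantee is the best available to an efficient algorithm. Improving the guarantee by any fixed amount requires almost the same exponential dependence on $H$ as reaching any fixed accuracy.

These results concern the time average of per-step risks. If one instead pools the rewards over time and measures the risk of the pooled distribution, the proof of Theorem 5.1 shows that no policy exceeds $J_{\rm const}$. The two criteria differ in whether a predictable loss, such as scheduled maintenance, counts as risk.

Theorem 5.3(a) assumes slightly more than $\mathrm P\ne\mathrm{NP}$, because our decoder uses $O(\log n\log\log n)$ bits of memory. We do not know whether the problem is NP-hard at a constant gap. Our algorithm also requires a known model, so learning a periodic schedule from temporal-difference errors remains open.

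## A Proof of Theorem 5.3

We first encode labelings as reward words, then bound the correlation of these words with any schedule, and finally build the MDP.

A *Label Cover* instance consists of a bipartite multigraph with $m$ vertices and edges $E$, an alphabet $\Sigma$, and a relation $\Pi_e\subseteq\Sigma^2$ for each edge. Its *value* is the largest fraction of edges whose relations are satisfied by one labeling of the vertices.

**Theorem A.1 (Moshkovitz and Raz, 2010).** *For every fixed $\lambda>0$, there are a fixed alphabet $\Sigma$ and a polynomial-time reduction from 3SAT formulas with $n$ clauses to Label Cover instances with $m,|E|\le n^{1+o(1)}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\lambda$.*

We may assume that every $\Pi_e$ is nonempty, since otherwise the formula is known to be unsatisfiable.

Let $k=|\mathcal R|$. The hypothesis on $\varepsilon$ forces $k\ge2$. Fix $\kappa\in(0,1/2]$ such that $1/\kappa$ is an integer and $7B\kappa\le\varepsilon$. Apply Theorem A.1 with

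$$
\lambda=\kappa^5/(4k^2).
$$

Let $h\ge2$ and $d\ge1$ be integers with $h^d\ge m$, to be chosen at the end. Let $q$ be the least prime with

$$
q\ge\max\Bigl\{|\Sigma|,\ \frac{2kdh}{\kappa^2},\ \frac1{\min_r\nu(r)}\Bigr\}.
$$

Regard $\Sigma$ as a subset of $\mathbb F_q$, and the vertices as distinct points of $\{0,\dots,h-1\}^d\subset\mathbb F_q^d$. By rounding the numbers $q\nu(r)$, choose a surjection $\psi:\mathbb F_q\to\mathcal R$ that maps the uniform distribution to a distribution $\nu'$ with $\mathrm{TV}(\nu,\nu')\le k/q\le\kappa$.

### A.1 The Reward Words

A *table* is any function $g:\mathbb F_q^d\to\mathbb F_q$. For a point $u$, we define a partial *decoder* $D_u(g)$ by induction on the dimension. In dimension zero, it is the single entry of $g$. Otherwise, write $u=(u_1,u')$ and consider the slices $g_c=g(c,\cdot)$. Suppose that every $D_{u'}(g_c)$ is defined and that $c\mapsto D_{u'}(g_c)$ is a polynomial of degree less than $h$. Then $D_u(g)$ is the value of this polynomial at $u_1$. In all other cases it is undefined.

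**Lemma A.1.** *(i) If $g$ is a polynomial of degree less than $h$ in each variable, then $D_u(g)=g(u)$.*

*(ii) If $D_u(g)$ and $D_u(g')$ are defined and different, then $g$ and $g'$ agree on at most a fraction $dh/q$ of their entries.*

*Proof.* For (i), induction gives $D_{u'}(g_c)=g(c,u')$, which has degree less than $h$ in $c$.

For (ii), the two univariate polynomials are distinct, so they differ at more than $q-h$ values of $c$. Applying induction to these slices, the tables differ in at least $(q-h)^d$ entries. Finally, $1-(1-h/q)^d\le dh/q$. ∎

Let $N=q^{d+2}$. Define the word $w(g)\in\mathcal R^N$ by listing

$$
\psi\bigl(\alpha g(x)+\beta\bigr),\qquad (x,\alpha,\beta)\in\mathbb F_q^d\times\mathbb F_q\times\mathbb F_q,
$$

in lexicographic order. Its letter frequencies are exactly $\nu'$. If $c\ne c'$ and $(\alpha,\beta)$ is uniform, then

$$
\psi(\alpha c+\beta)\ \text{ and }\ \psi(\alpha c'+\beta)\ \text{ are independent with distribution }\nu'. \tag{A.1}
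$$

Since $\nu'$ is not a point mass, the block of $q^2$ letters belonging to $x$ determines $g(x)$. For an edge $e=(u,v)$, put

$$
L_e\doteq\{w(g):D_u(g),D_v(g)\text{ are defined and }(D_u(g),D_v(g))\in\Pi_e\}.
$$

This set is nonempty, by polynomial interpolation and Lemma A.1(i).

**Lemma A.2.** *The set $L_e$ consists of the label sequences of the source-to-sink paths in a directed graph $G_e$ with $N+1$ layers of at most $q^{2dh+1}$ nodes each. Arcs leaving a node have distinct labels, and every node lies on a source-to-sink path. The graph can be built in time $q^{O(dh)}$.*

*Proof.* We describe a deterministic program that reads the word once from left to right. Its position is the layer, and its memory content is the node.

Within a block, it remembers the prefix read so far and rejects unless this is a prefix of one of the $q$ valid blocks. There are at most $q$ such prefixes at each position. At the end of the block it knows $g(x)$.

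To compute $D_u$, it decodes the slices $g_0,\dots,g_{q-1}$ in turn, reusing the same workspace. It stores the first $h$ results and rejects if a later result disagrees with their interpolating polynomial. It then returns the value of this polynomial at $u_1$. The recursion stores $h$ field elements per level, hence $dh$ in total.

Run the decoders for $u$ and $v$ in parallel and test $\Pi_e$ at the end. Merge the accepting nodes into one sink, and delete all nodes that lie on no source-to-sink path. ∎

### A.2 The Correlation Bound

**Lemma A.3.** *Suppose the instance has value at most $\lambda$. Let $y_1,\dots,y_N:\mathcal R\to[-1,1]$ each have mean zero under $\nu'$, and put $Y(w)=N^{-1}\sum_j y_j(w_j)$. Then*

$$
\frac1{|E|}\sum_{e\in E}\ \max_{w\in L_e}Y(w)\le2\kappa .
$$

*Proof.* We use the geometric argument behind the Johnson bound. Define

$$
\langle a,b\rangle=\frac1N\sum_{j,r}a_j(r)b_j(r),\qquad
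\phi(g)_j(r)=\mathbf 1\{w(g)_j=r\}-\nu'(r).
$$

Then $Y(w(g))=\langle y,\phi(g)\rangle$ and $\|y\|^2\le k$.

Consider $\sum_r\phi(g)_j(r)\phi(g')_j(r)$, averaged over the positions $j$ in the block of $x$. By (A.1), the average is zero if $g(x)\ne g'(x)$. Otherwise it is $1-\sum_r\nu'(r)^2\le1$. Thus $\langle\phi(g),\phi(g')\rangle$ is at most the fraction of entries on which $g$ and $g'$ agree.

For a vertex $u$, let $\Lambda_u$ be the set of labels $c\in\Sigma$ for which some table has $D_u(g)=c$ and $Y(w(g))\ge\kappa$. Put $\ell=|\Lambda_u|$ and choose one such table $g^{(i)}$ per label. The Cauchy–Schwarz inequality and Lemma A.1(ii) give

$$
\ell^2\kappa^2\le k\Bigl\|\sum_{i=1}^{\ell}\phi(g^{(i)})\Bigr\|^2
\le k\Bigl(\ell+\ell^2\frac{dh}{q}\Bigr)\le k\ell+\frac{\ell^2\kappa^2}{2}.
$$

Hence $|\Lambda_u|\le2k/\kappa^2$.

Call $e=(u,v)$ *good* if $\max_{w\in L_e}Y(w)\ge\kappa$. For a good edge, $\Lambda_u\times\Lambda_v$ meets $\Pi_e$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each good edge is satisfied with probability at least $\kappa^4/(4k^2)$. The fraction of good edges is therefore at most $4k^2\lambda/\kappa^4=\kappa$. Good edges contribute at most $1$ each to the sum, and the others at most $\kappa$. ∎

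### A.3 The MDP

Take the disjoint union of the graphs $G_e$ and merge their sinks into one state, the *hub*, which is the initial state. The action set is $\mathcal R$, with one element designated *wait*. Define $\mathcal M_0$ as follows.

- At the hub, the reward is drawn independently from $\nu'$. The action *wait* stays at the hub. Any other action moves to the source of $G_e$ for a uniformly random $e\in E$.
- Elsewhere, action $r$ follows the arc labeled $r$ if there is one, and otherwise the arc with the least label. The reward is the label of the arc followed.

An excursion through $G_e$ lasts exactly $N$ steps, and its rewards form a word of $L_e$.

Obtain $\mathcal M$ from $\mathcal M_0$ by adding *jumps*: at each step, independently with probability $\eta=\kappa^2/N$, the next state is replaced by a uniformly random state. Then $\mathcal M$ is positive and $H\le N/\kappa^2$. It can be built in time polynomial in $|E|\,q^{dh}$.

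**Lemma A.4.** *If the instance has value $1$, then $J^*\ge\mathbb E_\nu f^*-3B\kappa$ in $\mathcal M$.*

*Proof.* Interpolate a satisfying labeling by a polynomial $g$ of degree less than $h$ in each variable. By Lemma A.1(i), the word $w=w(g)$ belongs to every $L_e$.

Read time modulo $N+1$. At the hub, leave if $t\equiv0$ and wait otherwise. Elsewhere, play $w_j$ when $t\equiv j\in\{1,\dots,N\}$, and play arbitrarily when $t\equiv0$.

Without jumps, this policy reaches the hub at a time congruent to zero within $2N$ steps, from any state. From then on, $R_{t+1}=w_j$ whenever $t\equiv j\ne0$. So for every such $t\ge2N$,

$$
\mathbb P(R_{t+1}\ne w_j)\le2N\eta\le\kappa,
$$

and $\rho(\nu_t^\pi)\ge f^*(w_j)-B\kappa$ by (2). Since $w$ has letter frequencies $\nu'$,

$$
J(\pi)\ge\mathbb E_{\nu'}f^*-B\kappa-\frac B{N+1}\ge\mathbb E_\nu f^*-3B\kappa. \qquad ∎
$$

**Lemma A.5.** *If the instance has value at most $\lambda$, then every policy in $\mathcal M$ satisfies*

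$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm{TV}(\nu_t^\pi,\nu)\le7\kappa .
$$

*In particular, $J^*\le\rho(\nu)+7B\kappa$.*

*Proof.* Fix $\pi$. Choose $C_t\subseteq\mathcal R$ with $\nu_t^\pi(C_t)-\nu'(C_t)=\mathrm{TV}(\nu_t^\pi,\nu')$, and put $y_t=\mathbf 1_{C_t}-\nu'(C_t)$. These functions are deterministic, take values in $[-1,1]$, and have mean zero under $\nu'$. They satisfy $\mathbb E_\pi y_t(R_{t+1})=\mathrm{TV}(\nu_t^\pi,\nu')$.

Consider any interval of $K=N/\kappa$ steps. We first bound the expected sum of $y_t(R_{t+1})$ over this interval in $\mathcal M_0$, from any state and under any policy.

Hub steps contribute zero in expectation. The at most two incomplete excursions contribute at most $2N$. There are at most $K/N$ complete excursions, and whether an excursion is complete depends only on its starting time. The edge is drawn after the agent decides to leave the hub. Conditionally on the history up to this decision, Lemma A.3 therefore bounds the expected contribution of the excursion by $2\kappa N$. The total is at most

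$$
2N+2\kappa K=4\kappa K.
$$

Now condition on the history in $\mathcal M$ at the start of the interval, and couple the two MDPs until the first jump. A jump occurs within the interval with probability at most $K\eta=\kappa$, and the two sums differ by at most $2K$. The expected sum in $\mathcal M$ is thus at most $6\kappa K$.

Sum over consecutive intervals and use $\mathrm{TV}(\nu,\nu')\le\kappa$. The bound on $J^*$ follows from (2). ∎

### A.4 Choice of Parameters

Since $7B\kappa\le\varepsilon$, Lemmas A.4 and A.5 show that an algorithm for the problem in Theorem 5.3 decides satisfiability.

For (a), take $h=2$ and $d=\lceil\log_2m\rceil$. Then $q=O(\log m)$ by Bertrand's postulate, and $\mathcal M$ is built in time $n^{O(\log\log n)}$.

For (b), fix $d\ge2$ with $(1+2/d)(1-c)<1$ and take $h=\lceil m^{1/d}\rceil$. Then $q=O(m^{1/d})$, and $\mathcal M$ is built in time $2^{O(m^{1/d}\log m)}\,\mathrm{poly}(n)=2^{o(n)}$. Moreover, $H=O(m^{1+2/d})$, so $H^{1-c}=o(n)$. The assumed algorithm would decide 3SAT in time $2^{o(n)}$.

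For the final assertion, continuity of $f$ lets us choose a rational $\nu$ whose gap is arbitrarily close to $\Delta_f$. For small $\varepsilon$, an interval of the given length then separates the two cases. ∎

To verify Remark 5.1, use $\mathcal M_0$ in place of $\mathcal M$. It is unichain because every policy returns to the hub, and communicating because every state is reachable from the hub. In the satisfiable case, always leave the hub and play $w_j$ on the $j$th step of each excursion. This policy is stationary, since the state determines $j$, and it meets the bound of Lemma A.4. The proof of Lemma A.5 applies with the coupling step omitted.

## B Proof of Theorem 6.1

For matrices indexed by letters, a word as subscript denotes the corresponding product, with the empty word giving the identity.

**Theorem B.1 (Rote, 2024, Theorem 1(d)).** *There are fixed rational stochastic $28\times28$ matrices $M_1,M_2$ for which the following is undecidable. Given a rational probability vector $\alpha$, is $\alpha^\top M_we_1>1/28$ for some $w\in\{1,2\}^*$?*

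Put $\xi_0=(e_1-\mathbf 1/28)^\top/28$ and $C_i=M_i^\top/28$, and define $\varphi(w)=\xi_0C_w\alpha$. Transposition reverses words, so it is undecidable whether $\varphi(w)>0$ for some $w$. Note that $\|\xi_0\|_1\le1$ and that each $C_i$ is nonnegative with row sums at most $1$.

### B.1 The Construction

Let $\chi(w)$ be obtained from $w$ by substituting $1\mapsto10$ and $2\mapsto110$. The *codeword* of $w$ is $1110\,\chi(w)\,111$.

Define $224\times224$ matrices $Q_0,Q_1$ as arrays of $28\times28$ blocks indexed by $0,\dots,7$, with the following nonzero blocks.

- $Q_1$ has the identity in positions $(0,1),(1,2),(2,3),(4,5),(5,6),(6,7)$.
- $Q_0$ has the identity in position $(3,4)$, $C_1$ in position $(5,4)$, and $C_2$ in position $(6,4)$.

Let the row vector $\xi$ contain $\xi_0$ in block $0$, and let the column vector $\zeta$ contain $\alpha$ in block $7$, with zeros elsewhere. The paths from block $0$ to block $7$ spell exactly the codewords. Hence

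$$
F(v)\doteq\xi Q_v\zeta=
\begin{cases}\varphi(w)&\text{if $v$ is the codeword of $w$,}\\0&\text{if $v$ is not a codeword.}\end{cases}
$$

Both $Q_a$ are nonnegative with row sums at most $1$. Following the idea of Turakainen (1969), we embed them in a perturbation of the uniform kernel.

The states are the pairs $s=(i,\sigma)\in\{0,\dots,224\}\times\{\pm1\}$, the initial state is $(0,+1)$, and the actions are $0$ and $1$. Let $X(s)\in\mathbb R^{224}$ be the row vector $\sigma e_i^\top$, or zero if $i=0$. Let $W(s)=\sigma\mathbf 1\{i=0\}$. Define

$$
p\bigl((j,\sigma')\mid s,a\bigr)=\frac{1+\gamma\sigma'G_j}{450},\qquad
G_0=1-a,\qquad (G_1,\dots,G_{224})=\tfrac12\bigl(\xi+X(s)\bigr)Q_a .
$$

Since $|G_j|\le1$, this kernel has the required bounds, and it does not depend on $\alpha$. Write $\theta=\gamma/450$, $X_t=X(S_t)$, and $W_t=W(S_t)$. Conditionally on the history through $A_t$,

$$
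\mathbb E[X_{t+1}\mid\cdot\,]=\theta(\xi+X_t)Q_{A_t},\qquad
\mathbb E[W_{t+1}\mid\cdot\,]=2\theta(1-A_t). \tag{B.1}
$$

Given $(s,a)$, draw the binary reward independently of the next state, with

$$
\mathbb P(R=0\mid s,a)=\tau\bigl(1-c\,U(s,a)\bigr),\qquad
U(s,a)=2a-1+\frac{W(s)}{2\theta}+X(s)\zeta,
$$

where $c=(1-\tau)\theta$. As $|U|\le1/\theta$, these probabilities lie in $[\tau^2,\tau(2-\tau)]\subset[0,1]$. With $U_t=U(S_t,A_t)$, Equation (4) gives

$$
\mathrm{CVaR}_\tau(R_{t+1})=c\max_{y_t\in\{0,1\}}y_t\,\mathbb EU_t . \tag{B.2}
$$

### B.2 Departing from the Schedule Does Not Pay

For a binary schedule $y$, let $\Phi_t=\sum_{j=1}^t\theta^jF(y_{t-j}\cdots y_{t-1})$.

**Lemma B.1.** *For every policy and every binary schedule,*

$$
\sum_{t<T}y_t\,\mathbb EU_t\le T+\sum_{t<T}y_t\Phi_t+O(1),
$$

*where the $O(1)$ term is bounded independently of $T$. Equality holds up to such a term if $A_t=y_t$ for all $t$ and $y$ has no two consecutive zeros.*

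*Proof.* Put $x_t=\mathbb EX_t$ and $\delta_t=\mathbb P(A_t\ne y_t)$. Using (B.1) and shifting the index of the $W$ term,

$$
\sum_{t<T}y_t\,\mathbb EU_t
=\sum_{t<T}\mathbb E\bigl[y_t(2A_t-1)+y_{t+1}(1-A_t)\bigr]+\sum_{t<T}y_t\,x_t\zeta+O(1).
$$

For $(y_t,A_t)=(1,1),(0,0),(1,0),(0,1)$, the bracket equals $1,\ y_{t+1},\ y_{t+1}-1,\ 0$, respectively. Its expectation is therefore at most $1-\delta_t$.

Define $\bar x_0=0$ and $\bar x_{t+1}=\theta(\xi+\bar x_t)Q_{y_t}$, so that $\bar x_t\zeta=\Phi_t$. By (B.1),

$$
x_{t+1}-\bar x_{t+1}=\theta(x_t-\bar x_t)Q_{y_t}+\theta\,\mathbb E\bigl[(\xi+X_t)(Q_{A_t}-Q_{y_t})\bigr].
$$

Hence $\|x_{t+1}-\bar x_{t+1}\|_1\le\theta\|x_t-\bar x_t\|_1+4\theta\delta_t$. Since $x_0=0$ and $\|\zeta\|_\infty\le1$,

$$
\sum_{t<T}|x_t\zeta-\Phi_t|\le\frac{4\theta}{1-\theta}\sum_{t<T}\delta_t\le\sum_{t<T}\delta_t .
$$

Adding the two bounds proves the inequality. Under the conditions for equality, every bracket equals $1$ and $x_t=\bar x_t$. ∎

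### B.3 Completing the Reduction

For a constant subtask $z\in[0,1]$, we have $\mathbb Ef(R_{t+1},z)=zc\,\mathbb EU_t$. The schedule $y\equiv1$ contains no codeword, so its $\Phi_t$ vanish. By Lemma B.1, the optimal long-run average of $U$ is $1$. Thus $J_{\rm const}=c$.

Suppose that $\varphi(w)\le0$ for all $w$. Then $\Phi_t\le0$ for every schedule. Given any policy, apply Lemma B.1 to a schedule attaining the maxima in (B.2). This gives $J(\pi)\le c$, so $J^*=J_{\rm const}$.

Suppose instead that $\varphi(w)>0$ for some $w$. Let $y$ repeat the word $11110\,\chi(w)$ forever, and play $A_t=y_t$. This schedule has no two consecutive zeros, and its runs of ones have lengths $1$, $2$, or $4$.

Any codeword occurring in $y$ must begin with the last three ones of a run of length $4$ and end with the first three ones of the next such run. It is therefore the codeword of $w$, and it is followed by a $1$. After the first period, $y_t\Phi_t$ equals $\theta^{|\chi(w)|+7}\varphi(w)$ once per period and is zero otherwise. By (B.2) and the equality case of Lemma B.1,

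$$
J^*\ge c\left(1+\frac{\theta^{|\chi(w)|+7}\,\varphi(w)}{|\chi(w)|+5}\right)>J_{\rm const}.
$$

Hence $J^*=J_{\rm const}$ exactly when no word has $\varphi(w)>0$, which is undecidable. ∎
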